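# MODEL SELECTION CRITERIA WITH DIFFERENT LOSSES FOR ESTIMATION AND SELECTION

Claude

*Autonomous unpublished manuscript*

This paper studies the generalized information criterion (GIC) for high-dimensional linear regression when the candidate models are fitted with one convex loss and compared with another. We ask whether two convex losses can select variables better than every single convex loss. For Gaussian designs we find the exact thresholds for selection consistency, and show that the answer is yes if and only if the error density is not log-concave. For sufficiently sparse models, fitting with the selection loss itself is a worst possible choice. The best threshold for a single convex loss is given by the least concave majorant of the density quantile function. We prove that the best threshold for a pair is given by a taut string, and that it can be smaller by an arbitrarily large factor. For Cauchy errors, the selection efficiency rises from 0.878 to more than 0.981. A path-consistent procedure and a data-adaptive choice of two Huber losses are also provided.

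*Key words and phrases.* Convex loss, generalized information criteria, high dimension, selection consistency, taut string.

## 1. Introduction

When a regression model has very many covariates and only a few of them matter, the relevant ones are often identified by adding a penalty on model size to a fitted risk. The penalty has to exceed the reduction in risk produced by the best irrelevant covariate. It therefore determines how weak a signal can be found.

Criteria that are consistent in high dimensions have been developed for the quadratic loss [4, 17], generalized linear models [9] and quantile regression [18]. Kim and Jeon [16] unified these results through the class of quadratically supported risks. The size of spurious fits and the calibration of the penalty are studied in [8] and [20], and sharp signal thresholds for Gaussian errors are given in [11] and [14].

For non-Gaussian errors the choice of loss matters. Composite losses were proposed in [3] and [22], and Dai, Müller and Carroll [6] let several losses vote. Feng, Kao, Xu and Samworth [10] found the smallest asymptotic variance attainable with a convex loss, a bound that also covers positive combinations of convex losses. Its reciprocal, the *antitonic information*, is smaller than the Fisher information unless the error density is log-concave. Fully efficient estimators [2] give up convexity.

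However, the criteria above use the same loss to fit a model and to evaluate it. Müller and Welsh [19] separated the two roles in fixed dimensions. Kim and Jeon ([16], Section 8) remarked that their sufficient conditions remain valid when two different Huber losses are used, and left the choice of the estimation loss open.

In this paper we ask whether the mismatch is itself useful: *can two convex losses select variables better than every single convex loss?* We show that the smallest admissible penalty and the weakest detectable signal are governed by one constant $\mu$. It never exceeds the asymptotic variance associated with the selection loss, and it equals that variance when the two losses agree. We then minimize $\mu$ over all pairs of convex losses. The optimum beats the bound of [10] for every positive, non-log-concave density with finite Fisher information.

The mechanism is simple. Fitting with another loss adds a nonnegative term to the criterion, which measures the disagreement between two estimators, as in the test of Hausman [12]. A true covariate moves both estimators equally. An irrelevant covariate that looks extreme to one loss usually looks different to the other, and so it pays an extra penalty.

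Section 2 defines the criterion, and Section 3 gives the exact conditions for its consistency. The optimal threshold is found in Section 4, and examples follow in Section 5. Sections 6 and 7 deal with computation and adaptation, and Section 8 concludes. Two technical proofs are deferred to the Appendix.

## 2. GICs with two losses

Let $y_i=\mathbf x_i'\beta^*+\varepsilon_i$, $i=1,\dots,n$. The $\mathbf x_i$ are i.i.d. $N_p(0,\Sigma)$, and the errors are i.i.d. and independent of them, with a fixed density $f$ and distribution function $F$. Let $\pi^*$ be the support of $\beta^*$ and $q=|\pi^*|\ge1$. Candidate models have at most $s_n$ covariates. The quantities $p,q,\Sigma,\beta^*$ may depend on $n$. We assume the following throughout.

- (C1) The eigenvalues of $\Sigma$ lie in a fixed interval $[\rho_*,\rho^*]\subset(0,\infty)$.
- (C2) $f$ is positive and absolutely continuous, and $I=\int f'^2/f<\infty$.
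- (C3) $p\to\infty$, $q<s_n$ and $s_n\log p=o(n)$.

By (C2), $f$ is bounded, vanishes at infinity and has $f'\in L^1\cap L^2$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_f$ for the inner product and norm of $L^2(f)$.

We consider convex losses $l(y-\mathbf x'\beta)$ whose right derivative $\psi$ is nonconstant, has mean zero and finite variance under $f$, and is the sum of a nondecreasing Lipschitz function and a nondecreasing bounded function. The quadratic, Huber and quantile losses qualify whenever the two moment conditions hold. We rescale each loss so that $\int f\,d\psi=1$, which only changes the unit of the penalty. Let $\Psi$ be the resulting convex set of functions $\psi$.

Take an *estimation loss* and a *selection loss*, with derivatives $\psi_e,\psi_s\in\Psi$ and empirical risks $R_n^e,R_n^s$, where $R_n(\beta)=n^{-1}\sum_i l(y_i-\mathbf x_i'\beta)$. Let $\hat\beta^e_\pi$ be any minimizer of $R_n^e$ among vectors supported in $\pi$, and define $\hat\beta_\pi^s$ similarly. Our criterion is

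$$
\mathrm{GIC}_\gamma(\pi)=R_n^s(\hat\beta_\pi^e)+\gamma\frac{\log p}{n}|\pi|,\qquad |\pi|\le s_n .
$$

It is *consistent* if $\pi^*$ is its unique minimizer with high probability, that is, with probability tending to one. The usual GIC is the case $\psi_e=\psi_s$.

Let

$$
V=\|\psi_s\|_f^2,\qquad U=\langle\psi_s,\psi_e-\psi_s\rangle,\qquad W=\|\psi_e-\psi_s\|_f^2,
$$

so that $V$ is the asymptotic variance factor of the M-estimator based on the selection loss. Put $\sigma(\tau)=\|\psi_s+\tau(\psi_e-\psi_s)\|_f$ and

$$
\mu=\tfrac12\Big\{V-W+\sqrt{(V+W)^2-4U^2}\Big\}. \tag{2.1}
$$

We need one identity. Let $\mathcal H$ consist of the absolutely continuous $G$ on $[0,1]$ with $G(0)=G(1)=0$ and $\mathcal E(G)=\int_0^1G'^2<\infty$. The map $G\mapsto\phi_G=-G'\circ F$ takes $\mathcal H$ onto the mean-zero functions in $L^2(f)$, and $\|\phi_G\|_f^2=\mathcal E(G)$. Since $\int_t^\infty\phi_Gf=G(F(t))$, Fubini's theorem gives

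$$
\langle\psi,\phi_G\rangle=\int G(F(t))\,d\psi(t) \tag{2.2}
$$

for nondecreasing $\psi\in L^2(f)$. The density quantile function $J=f\circ F^{-1}$ belongs to $\mathcal H$, with $\phi_J=-f'/f$ and $\mathcal E(J)=I$. In particular, $\langle\psi,\phi_J\rangle=1$ on $\Psi$.

**Lemma 1.** *We have*

$$
\mu=\min_{|\tau|<1}\frac{\sigma^2(\tau)}{1-\tau^2}. \tag{2.3}
$$

*Moreover, $1/I\le\mu\le V$, and $\mu=V$ if and only if $U=0$.*

**Proof.** The Cauchy–Schwarz inequality with $\phi_J$ gives $\sigma^2(\tau)\ge1/I$ for all real $\tau$. Taking $\tau=\pm1$ shows that $V+W>2|U|$, and hence $W+\mu>|U|$. By (2.1), $(V-\mu)(W+\mu)=U^2$. Therefore

$$
\sigma^2(\tau)-\mu(1-\tau^2)=(W+\mu)\Big(\tau+\frac{U}{W+\mu}\Big)^2,
$$

and all the claims follow. □

## 3. Exact conditions for the consistency of the GIC

Let $L=2\log p$, $\mathbf z_i=\Sigma^{-1/2}\mathbf x_i$ and $\theta=\sqrt n\,\Sigma^{1/2}\beta^*$. Let $\mathcal X_\pi$ be the span of the columns of $\Sigma^{1/2}$ indexed by $\pi$, let $P_\pi$ be the orthogonal projection onto it, and put $g_\pi=\theta-P_\pi\theta$. We measure the signal by

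$$
r_n=\min_{|\pi|<q}\frac{\|g_\pi\|^2}{(q-|\pi|)L},
$$

a variant of the degree of separation in [21]. When $\Sigma=\mathbf I$, we have $r_n=n\min_{j\in\pi^*}\beta_j^{*2}/(2\log p)$. In general,

$$
\rho_*n\|\beta^*_{\pi^c}\|^2\le\|g_\pi\|^2\le\rho^*n\|\beta^*_{\pi^c}\|^2,\qquad 
\|g_\pi\|^2\ge\frac{\rho_*}{\rho^*}\,r_n|\pi^*\setminus\pi|L. \tag{3.1}
$$

The last bound follows from the first two, since the model $\pi^*\setminus\{j\}$ gives $r_nL\le\rho^*n\beta_j^{*2}$. Below, $C$ denotes a constant that may change from line to line.

### 3.1. A quadratic representation

Define

$$
A=\frac1{\sqrt n}\sum_i\psi_e(\varepsilon_i)\mathbf z_i,\qquad B=\frac1{\sqrt n}\sum_i\psi_s(\varepsilon_i)\mathbf z_i,\qquad D=A-B .
$$

Given the errors, the pairs $(B_j,D_j)$ are i.i.d. centered normal. Their covariance matrix converges in probability to $\Gamma=\begin{pmatrix}V&U\\U&W\end{pmatrix}$. The matrix $\Gamma^{1/2}\operatorname{diag}(1,-1)\Gamma^{1/2}$ has largest eigenvalue $\mu$, and its other eigenvalue is nonpositive. Diagonalizing its empirical version gives, for all orthogonal projections $P$,

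$$
\|PB\|^2-\|PD\|^2=\mu_n\|P\xi\|^2-\mu_n^-\|P\zeta\|^2 . \tag{3.2}
$$

Here $\xi,\zeta$ are independent $N_p(0,\mathbf I)$ vectors, defined on an enlarged probability space if necessary, $\mu_n\to\mu$ in probability, and $0\le\mu_n^-=O_p(1)$.

Let $N_\nu=q+\nu L$ and

$$
\begin{aligned}
Z(\pi)&=2n\{R_n^s(\hat\beta_\pi^e)-R_n^s(\beta^*)\},\\
Q(\pi)&=\|g_\pi\|^2+2B'g_\pi-\|P_\pi B\|^2+\|P_\pi D\|^2 .
\end{aligned}
$$

The last term of $Q$ is the extra penalty described in Section 1. The following proposition is proved in the Appendix.

**Proposition 1.** *There is $K_0\ge1$ such that, for each fixed $K\ge K_0$, the following statements hold with high probability, simultaneously for all integers $1\le\nu\le2s_n$ and all $\pi$ with $|\pi\triangle\pi^*|\le\nu$.*

- *(a) $\|P_{\pi\cup\pi^*}A\|$ and $\|P_{\pi\cup\pi^*}B\|$ are at most $K_0\sqrt{N_\nu}/8$.*
- *(b) If $\|g_\pi\|\le K\sqrt{N_\nu}$, then $|Z(\pi)-Q(\pi)|\le C_KN_\nu(N_\nu/n)^{1/5}$.*
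- *(c) If $\|g_\pi\|>K\sqrt{N_\nu}$, then $\min\{Z(\pi),Q(\pi)\}\ge K^2N_\nu/2$.*

Write $\tilde Q(\pi)=Q(\pi)-Q(\pi^*)+\gamma L(|\pi|-q)$.

**Lemma 2.** *Suppose that $q=O(\log p)$ or $q^6=O(n)$, and fix $\gamma,\eta>0$. With high probability, $\mathrm{GIC}_\gamma(\pi)-\mathrm{GIC}_\gamma(\pi^*)$ is nonzero and has the sign of $\tilde Q(\pi)$ for every candidate $\pi\ne\pi^*$ with $|\tilde Q(\pi)|\ge\eta|\pi\triangle\pi^*|L$.*

**Proof.** Take $\nu=|\pi\triangle\pi^*|$. The error in (b) is $o(\nu L)$ uniformly in $\nu$. Indeed, this follows from (C3) when $q=O(\nu L)$, and the error is $O(1)$ when $q>\nu L$ and $q^6=O(n)$. This settles the models covered by (b).

By (a) and (b), $Q(\pi^*)$ and $Z(\pi^*)$ are eventually at most $CN_\nu$, with $C$ independent of $K$. For large $K$, both differences are therefore positive for the models covered by (c). □

### 3.2. Correlated designs

An irrelevant covariate can lower the risk by standing in for an omitted signal, or by fitting noise. The next lemma separates these roles. Its proof is in the Appendix.

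**Lemma 3.** *For each $\eta>0$ there are a constant $C_\eta$ and nonrandom families $\mathcal F_k$ of at most $e^{C_\eta(q+k)}$ models with the following property. Every $\pi$ with $|\pi\setminus\pi^*|=k$ has a core $\pi_0\in\mathcal F_k$ such that*

$$
\pi\cap\pi^*\subset\pi_0\subset\pi,\qquad \|g_{\pi_0}-g_\pi\|\le\eta\|g_\pi\| .
$$

**Theorem 1.** *Suppose that $q=o(\log p)$, and fix $\gamma>0$.*

- *(a) If $\mu<\gamma<\liminf r_n$, then $\mathrm{GIC}_\gamma$ is consistent.*
- *(b) If $\gamma<\mu$, then with high probability some model of size $q+1$ has a smaller $\mathrm{GIC}_\gamma$ than $\pi^*$.*
- *(c) If $\gamma>\limsup r_n$, then with high probability some model of size less than $q$ has a smaller $\mathrm{GIC}_\gamma$ than $\pi^*$.*

*In particular, if $\limsup r_n<\mu$, then with high probability no value of $\gamma$, even a data-dependent one, selects $\pi^*$.*

**Proof.** (a) Fix $r$ with $\gamma<r<\liminf r_n$. Suppose that a model $\omega$ has $k$ irrelevant covariates and omits $m$ relevant ones. By the definition of $r_n$, for large $n$,

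$$
(\gamma/r)\|g_\omega\|^2+\gamma L(k-m)\ge\gamma L(k-m)_+ .
$$

Also, $k+m\le(k-m)_++2m$, and $mL\le C\|g_\omega\|^2$ by (3.1). Hence there is a constant $\alpha\in(0,\gamma-\mu]$ such that, for all $\omega$,

$$
\|g_\omega\|^2+\gamma L(|\omega|-q)\ge\alpha\{\|g_\omega\|^2+|\omega\triangle\pi^*|L\}. \tag{3.3}
$$

Fix $\eta\in(0,1)$ and assign a core $\pi_0$ to each candidate $\pi\ne\pi^*$. Put $k=|\pi\setminus\pi^*|$, $k_1=|\pi\setminus\pi_0|$ and $\nu=|\pi\triangle\pi^*|$. Note that $k\vee1\le\nu=|\pi_0\triangle\pi^*|+k_1$.

At most $e^{C_\eta(q+k)}p^{k_1}$ models share a given pair $(k,k_1)$. For each of them, the Chernoff bound for the chi-squared distribution gives

$$
\Pr\big[\|P_\pi\xi\|^2>(1+\eta)\{k_1+\eta(k\vee1)\}L\big]\le e^{C'_\eta(q+k)}p^{-k_1-\eta(k\vee1)} .
$$

Since $q=o(\log p)$, the sum of these probabilities over all models tends to zero. By (3.2), with high probability,

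$$
\|P_\pi B\|^2-\|P_\pi D\|^2\le\mu k_1L+C\eta\nu L \tag{3.4}
$$

for all candidates $\pi\neq\pi^*$. In this proof $C$ does not depend on $\eta$.

Similarly, a normal tail bound shows that, with high probability, $|B'g_\omega|\le\eta\|g_\omega\|\sqrt{(k\vee1)L}$ for all $k$ and all $\omega\in\mathcal F_k$. Now $g_\pi-g_{\pi_0}\in\mathcal X_\pi$ and $\|g_\pi\|\le\|g_{\pi_0}\|$. Lemma 3 and Proposition 1(a) therefore give

$$
|B'g_\pi|\le C\eta\|g_{\pi_0}\|\sqrt{\nu L}\le C\eta(\|g_{\pi_0}\|^2+\nu L). \tag{3.5}
$$

Finally, $\|g_\pi\|^2\ge(1-\eta^2)\|g_{\pi_0}\|^2$ by Pythagoras' theorem, and $Q(\pi^*)=O_p(q)=o_p(L)$. Combining these facts with (3.3)–(3.5), we obtain

$$
\begin{aligned}
\tilde Q(\pi)&\ge\|g_{\pi_0}\|^2+\gamma L(|\pi_0|-q)+(\gamma-\mu)k_1L-C\eta(\|g_{\pi_0}\|^2+\nu L)\\
&\ge(\alpha-C\eta)(\|g_{\pi_0}\|^2+\nu L).
\end{aligned}
$$

Choose $\eta$ small and apply Lemma 2.

(b) For $j\notin\pi^*$, let $e_j$ be a unit vector in $\mathcal X_{\pi^*\cup\{j\}}$ orthogonal to $\mathcal X_{\pi^*}$. The Gram matrix of these vectors has norm at most $\rho^*/\rho_*$. Thus each $e_j$ has absolute inner product above $\eta$ with at most $C/\eta^2$ of the others. We can therefore pick $\eta^2p/C$ of them with all pairwise inner products at most $\eta$.

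By Slepian's inequality, $\max_je_j'\xi$ stochastically dominates the maximum of that many standard normal variables with common correlation $\eta$. As $\eta$ is arbitrary, $\max_j(e_j'\xi)^2\ge(1-o_p(1))L$. For the maximizing index, $e_j'\zeta=O_p(1)$ by independence. Hence (3.2) gives $\tilde Q(\pi^*\cup\{j\})\le(\gamma-\mu+o_p(1))L$, and Lemma 2 applies.

(c) Let $\pi$ be a nonrandom model attaining $r_n$. By (3.1), $|\pi\triangle\pi^*|\le2|\pi^*\setminus\pi|\le C(q-|\pi|)$. Moreover,

$$
\tilde Q(\pi)=(r_n-\gamma)(q-|\pi|)L+O_p(\|g_\pi\|+q),
$$

and the remainder is $o_p\{(q-|\pi|)L\}$. Lemma 2 applies again.

For the last assertion, take $\gamma$ between $\limsup r_n$ and $\mu$. The model in (b) beats $\pi^*$ at all smaller penalties as well, and the model in (c) does so at all larger ones. □

**Remark 1.** The assumption $q=o(\log p)$ is condition (A3) of [16]. For $\Sigma=\mathbf I$ and equal Huber losses, the requirement $r_n>V$ is the population form of their sufficient condition (6.1). Lemma 1 and Theorem 1 answer their question in the present setting. The estimation loss should minimize (2.1), and the choice $\psi_e=\psi_s$ maximizes it.

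### 3.3. Polynomial sparsity

When there are many signals, some of them also pay an extra penalty of order $\log p/n$. For $a\in[0,1)$, define

$$
r(\gamma,a)=\max_{|\tau|\le1}\Big\{\sqrt{\gamma(1-\tau^2)}+\sqrt a\,\sigma(\tau)\Big\}^2,\qquad r^*(a)=r(\mu,a).
$$

Then $r^*(0)=\mu$. For equal losses $r^*(a)=V(1+\sqrt a)^2$, which has the form of the Gaussian boundary in [11] and [14].

**Theorem 2.** *Suppose that $\Sigma=\mathbf I$, $q=p^{a+o(1)}$ and $q^6=O(n)$.*

- *(a) If $\gamma>\mu$ and $\liminf r_n>r(\gamma,a)$, then $\mathrm{GIC}_\gamma$ is consistent. Such a $\gamma$ exists whenever $\liminf r_n>r^*(a)$.*
- *(b) If the nonzero coefficients have equal absolute values and $\limsup r_n<r^*(a)$, then with high probability no value of $\gamma$ selects $\pi^*$.*

**Proof.** By symmetry, assume that $\theta_j\ge0$ for all $j$. With $S_j=(\theta_j+B_j)^2-D_j^2$,

$$
Q(\pi)=\|\theta\|^2+2B'\theta-\sum_{j\in\pi}S_j . \tag{3.6}
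$$

A sample of $p^{a+o(1)}$ standard normal points in the plane, divided by $\sqrt L$, converges in probability, in Hausdorff distance, to the disc of radius $\sqrt a$. Indeed, a point falls outside radius $t$ with probability $p^{-t^2}$, and it falls in a fixed neighborhood of $w$ with probability at least $p^{-\|w\|^2-o(1)}$.

Hence the points $(B_j,D_j)/\sqrt L$, $j\in\pi^*$, converge to the ellipse $\mathcal O_a=\{\Gamma^{1/2}w:\|w\|^2\le a\}$, and the remaining points converge to $\mathcal O_1$. In particular,

$$
\max_{j\notin\pi^*}S_j/L\to\mu\quad\text{in probability}. \tag{3.7}
$$

Since $\sqrt{\gamma+b_2^2}=\max_{|\tau|\le1}\{\sqrt{\gamma(1-\tau^2)}-\tau b_2\}$, we also have

$$
\sqrt{r(\gamma,a)}=\max_{b\in\mathcal O_a}\Big\{\sqrt{\gamma+b_2^2}-b_1\Big\}. \tag{3.8}
$$

For (a), choose $\gamma'>\gamma$ with $r(\gamma',a)<\liminf r_n$, which is possible by continuity. By (3.8), $\min_{j\in\pi^*}S_j\ge\gamma'L$ with high probability. The claim follows from (3.6), (3.7) and Lemma 2.

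For (b), choose $0<\gamma'<\gamma<\mu$ with $r(\gamma',a)>\limsup r_n$. By (3.8), some $b\in\mathcal O_a$ satisfies $\sqrt{r_n}+b_1<\sqrt{\gamma'+b_2^2}$. If the left side is negative, shrink $b$ toward the origin until it is zero. In either case we obtain a point of $\mathcal O_a$ with $(\sqrt{r_n}+b_1)^2-b_2^2<\gamma'$. Thus $\min_{j\in\pi^*}S_j\le(\gamma'+o_p(1))L$.

By (3.7) and Lemma 2, $\mathrm{GIC}_\gamma(\pi^*)$ is lowered both by some deletion and by some addition. As in Theorem 1, this excludes every penalty. □

## 4. Optimal pairs of losses

Define $I_1$ and $I_2$ by

$$
\frac1{I_1}=\inf_{\psi\in\Psi}\|\psi\|_f^2,\qquad \frac1{I_2}=\inf_{\psi_e,\psi_s\in\Psi}\mu .
$$

These are the best thresholds in Theorem 1 with one loss and with two, and $I_1\le I_2\le I$ by Lemma 1. Since $r_n$ is proportional to $n$, the ratio $I_2/I_1$ compares the required sample sizes.

By Theorem 2 of [10], the minimum of $\|\psi\|_f^2/(\int f\,d\psi)^2$ over nonconstant monotone $\psi\in L^2(f)$ is $1/\mathcal E(\hat J)$, where $\hat J$ is the least concave majorant of $J$. Truncation, centering and (2.2) show that restricting to $\Psi$ leaves the infimum unchanged. Thus $I_1=\mathcal E(\hat J)$ is their antitonic information.

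For $c\ge0$, let

$$
T(c)=\inf\{\mathcal E(G):G\in\mathcal H,\ J\le G\le(1+c)J\}.
$$

This is the energy of the taut string through the tube between $J$ and $(1+c)J$. See [7] for taut strings in statistics.

**Theorem 3.** *We have*

$$
I_2=\min_{0\le c<1}\frac{T(c)}{1-c^2}. \tag{4.1}
$$

*If $f$ is log-concave, then $I_1=I_2=I$. Otherwise, $I_1<I_2<I$. There is a sequence of densities satisfying (C2) along which $I_1/I\to0$ and $I_2/I\to1$.*

**Proof.** Let $J\le G\le(1+c)J$ with $c<1$. By (2.2), $\langle\psi,\phi_G\rangle\in[1,1+c]$ for all $\psi\in\Psi$. Hence, for every pair and every $|\tau|<1$,

$$
\sigma(\tau)\sqrt{\mathcal E(G)}\ge\langle\psi_s+\tau(\psi_e-\psi_s),\phi_G\rangle\ge1-|\tau|c\ge\sqrt{(1-\tau^2)(1-c^2)} .
$$

By (2.3), $I_2\le T(c)/(1-c^2)$. The case $\tau=0$ also shows that $I_1\le\mathcal E(G)$ whenever $G\ge J$.

For the reverse inequality, consider

$$
\mathcal K=\big\{(v+w)\psi_s-w\psi_e:\ \psi_s,\psi_e\in\Psi,\ w\ge0,\ v\ge\sqrt{1+w^2}\big\}.
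$$

This set is convex, because $\Psi$ and the set of allowed $(v,w)$ are convex. By (2.3), each of its elements has squared norm

$$
v^2\sigma^2(-w/v)\ge(v^2-w^2)\mu\ge1/I_2 .
$$

Let $\phi^*$ be the element of smallest norm in the closure of $\mathcal K$, and define $G\in\mathcal H$ by $\phi_G=\phi^*/\|\phi^*\|_f^2$. Then $\mathcal E(G)\le I_2$, and the projection theorem gives $\langle\phi,\phi_G\rangle\ge1$ for all $\phi\in\mathcal K$.

We test this inequality on the quantile scores $\chi_t=\{1_{[t,\infty)}-1+F(t)\}/f(t)\in\Psi$. By (2.2),

$$
\langle\chi_t,\phi_G\rangle=(G/J)(F(t)). \tag{4.2}
$$

Let $\alpha$ and $\alpha+\delta$ be the infimum and supremum of $G/J$ on $(0,1)$. Taking $\psi_s$ and $\psi_e$ to be quantile scores that approach these two values, we get

$$
\alpha\sqrt{1+w^2}-\delta w\ge1\qquad\text{for all }w>0 .
$$

Thus $\delta$ is finite. Letting $w\to0$ gives $\alpha\ge1$, and letting $w\to\infty$ gives $c:=\delta/\alpha<1$. The choice $w=c/\sqrt{1-c^2}$ gives $\alpha^2(1-c^2)\ge1$. Therefore $T(c)\le\mathcal E(G/\alpha)\le(1-c^2)I_2$, which proves (4.1).

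Since $J'\circ F=(\log f)'$, the density is log-concave exactly when $J$ is concave. In that case $\hat J=J$ and $I_1=I$.

Otherwise, on some compact subinterval of $(0,1)$, the chord of $J$ lies strictly above $J$ somewhere. Let $h$ be the positive part of the chord minus $J$ on that interval, and zero elsewhere. Then $0\le h\le CJ$ and $\int J'h'=-\mathcal E(h)<0$. Hence, for $t>0$,

$$
T(Ct)\le\mathcal E(J+th)=I-(2t-t^2)\mathcal E(h).
$$

Taking $t$ small in (4.1) gives $I_2<I=T(0)$. The minimizer $c$ in (4.1) is therefore positive, and so $I_2>T(c)\ge I_1$.

For the last claim, take an integer $m\ge3$ and let

$$
J(u)=\max\{\operatorname{dist}(u,m^{-1}\mathbb Z),\ m^{-2}\min(u,1-u)\}.
$$

This function is positive on $(0,1)$, vanishes at the endpoints and is 1-Lipschitz. So $F^{-1}(u)=\int_{1/2}^u dv/J(v)$ defines a density that satisfies (C2), with $I\le1$. The majorant $\min\{u,1-u,1/(2m)\}$ gives $I_1\le1/m$.

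Any $G$ between $J$ and $2J$ is at most $m^{-2}$ on the grid $m^{-1}\mathbb Z$, and at least $1/(2m)$ at the midpoints between grid points. The Cauchy–Schwarz inequality on each of the resulting $2m$ intervals gives $I_2\ge T(1)\ge(1-2/m)^2$. □

A strict gain persists at every polynomial level of sparsity.

**Theorem 4.** *Let $a\in[0,1)$. If $\psi_s\in\Psi$ is not proportional to $-f'/f$, then some $\psi_e\in\Psi$ gives $r^*(a)<V(1+\sqrt a)^2$. If $f$ is not log-concave, then some pair in $\Psi$ gives $r^*(a)<(1+\sqrt a)^2/I_1$.*

**Proof.** Write $\psi_s=\phi_G$. As $G/J$ is not constant, (4.2) provides a $t$ with $U_1=\langle\psi_s,\chi_t-\psi_s\rangle\ne0$. Let $\psi_e=(1-h)\psi_s+h\chi_t$ for small $h>0$. Then $U=hU_1$, $W=O(h^2)$ and $\mu=V-h^2U_1^2/V+O(h^4)$.

Using $\sqrt{1-\tau^2}\le1-\tau^2/2$ and $\sigma(\tau)\le\sqrt V+(2U\tau+W\tau^2)/(2\sqrt V)$, we obtain

$$
\begin{aligned}
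\sqrt{r^*(a)}&\le\sqrt\mu+\sqrt{aV}+\max_{\tau\in\mathbb R}\Big\{\sqrt{a/V}\,U\tau-\big(\sqrt\mu-\sqrt{a/V}\,W\big)\frac{\tau^2}2\Big\}\\
&=(1+\sqrt a)\sqrt V-\frac{(1-a)U_1^2}{2V^{3/2}}h^2+O(h^4).
\end{aligned}
$$

This proves the first claim.

For the second, apply the same calculation to the element of smallest norm in the closure of $\Psi$. Its squared norm is $1/I_1>1/I$ and its inner product with $\phi_J$ is one, so it is not proportional to $\phi_J$. Since $r^*(a)$ is continuous in $(V,U,W)$, the strict inequality survives approximation by a pair in $\Psi$. □

The remaining gap between $I_2$ and $I$ can be closed by giving the disagreement more weight. For $\kappa>0$, replace $R_n^s(\hat\beta^e_\pi)$ in the criterion by

$$
R_n^s(\hat\beta_\pi^s)+\kappa^2\{R_n^s(\hat\beta_\pi^e)-R_n^s(\hat\beta_\pi^s)\}.
$$

**Corollary 1.** *Theorem 1 holds for this criterion with $\mu$ replaced by $\mu_\kappa=\min_{|\tau|<1}\sigma^2(\kappa\tau)/(1-\tau^2)$. The infimum of $\mu_\kappa$ over $\kappa$ and all pairs in $\Psi$ is $1/I$.*

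**Proof.** Apply Proposition 1 to $(\psi_e,\psi_s)$ and to $(\psi_s,\psi_s)$. The term in braces is nonnegative, so the proposition holds for the new criterion with $D$ replaced by $\kappa D$. The proofs of Lemmas 1 and 2 and of Theorem 1 then apply with $(U,W)$ replaced by $(\kappa U,\kappa^2W)$.

As $\kappa\to\infty$, $\mu_\kappa\to\min_{\tau\in\mathbb R}\sigma^2(\tau)$. Every mean-zero step function $\phi$ with $\langle\phi,\phi_J\rangle=1$ has the form $(1+w)\psi_s-w\psi_e$, as is seen by separating its upward and downward jumps. Such functions approximate $\phi_J/I$, whose squared norm is $1/I$. □

## 5. Examples

We return to the unweighted criterion and call $1/(I\mu)$ its *selection efficiency*. In this section $f$ is symmetric. The Huber loss with parameter $d$ has normalized derivative $h_d/H_d$, where $h_d(t)=\max\{-d,\min(t,d)\}$ and $H_d=\Pr(|\varepsilon_1|\le d)$.

### 5.1. Huber losses

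Fix the selection parameter $d_s$ and write $\psi_s=\phi_G$. By (2.2), $U=0$ for every estimation parameter $d_e$ only if $\int_{-d}^dG\circ F=V\int_{-d}^df$ for all $d$. Both integrands are even and continuous, so this forces $G=VJ$. Thus some $d_e\ne d_s$ strictly lowers $\mu$, unless the selection loss is the negative log-likelihood up to an affine transformation.

### 5.2. Cauchy errors

Here $I=1/2$, and $I_1/I\approx0.878$ by Example 11 of [10]. We have $H_d=(2/\pi)\arctan d$ and, for $d\le d'$,

$$
\langle h_d,h_{d'}\rangle=\frac2\pi\Big\{d-\arctan d+\frac d2\log\frac{1+d'^2}{1+d^2}+dd'\arctan\frac1{d'}\Big\}.
$$

Substitution in (2.1) gives Table 1.

*Table 1. Selection efficiency of two Huber losses under Cauchy errors*

| | $d_e=0.5$ | $d_e=10$ |
|---|---|---|
| $d_s=0.5$ | 0.874 | 0.963 |
| $d_s=10$ | 0.268 | 0.149 |

In the first row, an estimator with efficiency 0.874 is replaced by one with efficiency 0.149. The resulting criterion beats every single convex loss.

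A better pair comes from splitting $\phi_J/I=4t/(1+t^2)$ into its increasing and decreasing parts. This gives $\phi_J/I=(1+w)\psi_s-w\psi_e$, where

$$
w=\int_{|t|>1}\frac{4(t^2-1)}{(1+t^2)^2}f(t)\,dt=\frac2\pi-\frac12 .
$$

Taking $\tau=-w$ in (2.3), we get $I_2/I\ge1-w^2>0.981$.

**Remark 2.** In this example $1/I$ bounds the threshold of every selection method. Let $\Sigma=\mathbf I$ and $q=1$. The Kullback–Leibler divergence between standard Cauchy laws a distance $t$ apart is $\log(1+t^2/4)\le t^2/4$ [5]. Each of the $p$ possible models therefore has divergence at most $(r_n/2)\log p$ from the null model. By Fano's inequality, no method is consistent uniformly over the position of the signal when $\limsup r_n<2$.

### 5.3. Gross errors

Let $f$ be the density of $(1-\epsilon)N(0,1)+\epsilon N(0,M^2)$. Take $d_s=d$, $d_e=d^2$ and $\tau=-1/(d-1)$ with $d>2$. The combination $(1-\tau)h_d+\tau h_{d^2}$ equals $t$ on $[-d,d]$, is bounded by $|t|$, and vanishes outside $[-d^2,d^2]$. In this sense the two convex losses act together as a redescending score.

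Let $M\to\infty$ and then $d\to\infty$. Both normalizing constants tend to $1-\epsilon$, at a Gaussian rate in $d$, so (2.3) gives $\limsup\mu\le1/(1-\epsilon)$. Convexity of the Fisher information gives $I\le1-\epsilon+\epsilon/M^2$. Hence the selection efficiency tends to one.

For $\epsilon=0.1$ the limiting threshold is $1.11$. With a single Huber loss it is at least Huber's minimax variance, about $1.49$ [13].

## 6. Pathconsistency with two losses

The gain cannot be obtained by searching the best subsets of a single loss. To see this, take equal losses in Theorem 2(b). Its proof and Lemma 2 show that exchanging one relevant covariate for an irrelevant one lowers the risk, so $\pi^*$ is not the best subset of its size. We therefore build the path from both losses.

Let $\tilde\beta$ be a pilot estimator such that, with high probability,

$$
\|\tilde\beta-\beta^*\|^2\le Cq\log p/n . \tag{6.1}
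$$

For $p\ge n$, this is the usual rate of $\ell_1$-penalized quantile regression [1]. Let $\tilde\pi=\{j:|\tilde\beta_j|>\sqrt{\log p/n}\}$, and define

$$
t_j=R_n^s(\hat\beta^e_{\tilde\pi\setminus\{j\}})-R_n^s(\hat\beta^e_{\tilde\pi\cup\{j\}}),\qquad M_\lambda=\{j:t_j>\lambda\}.
$$

Given the pilot, the whole path requires $p+1$ convex fits.

**Theorem 5.** *Assume (6.1), the conditions of Theorem 2(a), and $q^6\log p=o(n)$. Then $M_{\gamma\log p/n}=\pi^*$ with high probability.*

**Proof.** By (6.1), $|\tilde\pi|\le Cq$ and $\|g_{\tilde\pi}\|^2\le CqL$. Apply Proposition 1 with $\nu$ and $s_n$ both equal to a large multiple of $q$, and with $K$ large. The error in part (b) is $O\{L(q^6L/n)^{1/5}\}=o(L)$, and part (b) covers every model $\tilde\pi\cup\{j\}$.

If it also covers $\tilde\pi\setminus\{j\}$, then $2nt_j=S_j+o(L)$ by (3.6). The proof of Theorem 2(a) shows that all such $j$ are classified correctly.

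Otherwise, $j\in\tilde\pi\cap\pi^*$. Parts (a) and (b) give $Z(\tilde\pi)\le CN_\nu$, with $C$ independent of $K$. Part (c) then gives $2nt_j\ge(K^2/2-C)N_\nu>\gamma L$, so $j$ is selected. □

## 7. Adaptive model selection with two Huber losses

Suppose that $f$ is symmetric and unknown, and let $\mathcal D$ be a fixed finite set of Huber parameters. Let $\hat\varepsilon_i$ be residuals from a pilot fit with $n^{-1}\sum_i(\hat\varepsilon_i-\varepsilon_i)^2=o_p(1)$.

Estimate $H_d$ and $\langle h_d,h_{d'}\rangle$ by averages over these residuals, and substitute the estimates in (2.1). Let $(\hat d_e,\hat d_s)\in\mathcal D^2$ minimize the result, and call the minimum $\hat\mu$. For a fixed $\delta>0$, apply the criterion with the corresponding unnormalized Huber losses and the penalty

$$
(1+\delta)\hat H_{\hat d_s}\,\hat\mu\,\frac{\log p}{n}|\pi| .
$$

**Theorem 6.** *If $q=o(\log p)$ and $\liminf r_n>(1+\delta)\min_{\mathcal D^2}\mu$, this procedure is consistent.*

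**Proof.** The functions $h_d$ are bounded and Lipschitz, and $F$ is continuous, so all the estimates are consistent. With high probability the chosen pair therefore minimizes $\mu$ over $\mathcal D^2$.

For each minimizing pair, choose $\mu<\gamma_1<(1+\delta)\mu<\gamma_2<\liminf r_n$. By Theorem 1, with high probability $\pi^*$ is the unique minimizer at both $\gamma_1$ and $\gamma_2$. The criterion is affine in $\gamma$, so the same holds on $[\gamma_1,\gamma_2]$. The normalized data-dependent penalty constant lies in this interval with high probability. □

## 8. Concluding remarks

An estimator used inside a GIC should be judged by how it disagrees with the selection loss on spurious covariates. Its own variance can be a poor guide, as Table 1 shows. Once the model has been selected, its coefficients can be refitted with a more efficient estimator.

Our results are asymptotic in $\log p$, and we have not studied finite-sample performance. The true model pays an extra penalty of about $Wq/(2n)$, so a pair with large $W$ may need a very large $p$ before its advantage appears.

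The proofs use Gaussian covariates, and the growth conditions on $q$ in Theorems 2 and 5 are unlikely to be the weakest possible. For $a>0$ we have found the threshold of each pair and shown a strict gain, but the infimum of $r^*(a)$ over all pairs remains open.

## APPENDIX

### A.1. Proof of Proposition 1

The next lemma is a quantitative form of the asymptotic linearity of M-scores. The use of monotonicity to obtain uniformity is classical; see [15].

**Lemma 4.** *Let $\psi\in\Psi$ and $K\ge1$. There is $h_0>0$ with the following property. Let $N\ge1$ and $h=\sqrt{N/n}\le h_0$, and let $P$ project onto a fixed subspace $\mathcal X$ of dimension at most $N$. Put*

$$
\Phi(u)=\frac1{\sqrt n}\sum_i\{\psi(\varepsilon_i)-\psi(\varepsilon_i-\mathbf z_i'u/\sqrt n)\}P\mathbf z_i .
$$

*Then, with probability at least $1-e^{-N}$, $\|\Phi(u)-u\|\le12h^{2/5}\sqrt N$ for all $u\in\mathcal X$ with $\|u\|\le K\sqrt N$.*

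**Proof.** By Fubini's theorem,

$$
m(t):=\mathrm E\{\psi(\varepsilon_1)-\psi(\varepsilon_1-t)\}=\int_0^t\!\!\int f(v+w)\,d\psi(v)\,dw .
$$

The measure $d\psi$ is the sum of a finite measure and a measure with bounded density. Both the $L^1$ and the supremum norms of $f(\cdot+w)-f$ are at most $C\min(|w|^{1/2},1)$. Hence

$$
|m(t)-t|\le C|t|\min(|t|^{1/2},1).
$$

The increment $\psi(\varepsilon_1)-\psi(\varepsilon_1-t)$ has a fixed sign, so its mean absolute value is at most $C|t|$. It is also bounded by $C(1+|t|)$.

Fix $u\in\mathcal X$ with $\|u\|\le2K\sqrt N$ and a unit vector $e\in\mathcal X$. Write $e'\Phi(u)=n^{-1/2}\sum_iY_i$. The variable $\mathbf z_i'u/\sqrt n$ is normal with standard deviation at most $2Kh$. Conditioning on $\mathbf z_i$ therefore gives

$$
\mathrm EY_i=e'u/\sqrt n+O(h^{3/2}),\qquad \mathrm E|Y_i|^k\le C^kh\,k!\quad(k\ge2).
$$

Let $\eta=h^{2/5}\sqrt N$. The bias of $e'\Phi(u)$ is $O(h^{1/2}\sqrt N)$, which is at most $\eta/4$ for small $h$. By Bernstein's inequality,

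$$
\Pr\{e'(\Phi(u)-u)>\eta/2\}\le\exp(-Nh^{-1/5}/C).
$$

Take an $\eta$-net of the ball of radius $2K\sqrt N$ in $\mathcal X$ and a $1/2$-net of its unit sphere. There are at most $(Ch^{-2/5})^N$ pairs of net points. For small $h_0$, with probability at least $1-e^{-N}$, we thus have $\|\Phi(v)-v\|\le\eta$ at every point $v$ of the first net.

Now let $\|u\|\le K\sqrt N$ and write $\Phi(u)-u=\varrho e$ with $\varrho\ge0$ and $\|e\|=1$. Choose a net point $v$ within $\eta$ of $u+2\eta e$. Monotonicity of $\psi$ implies $(\Phi(v)-\Phi(u))'(v-u)\ge0$. Therefore

$$
\varrho\eta\le(\Phi(u)-u)'(v-u)\le(\Phi(v)-u)'(v-u)\le4\eta\cdot3\eta,
$$

and $\varrho\le12\eta$. □

**Proof of Proposition 1.** For given $\nu$, there are at most $p^\nu$ sets $\pi^+=\pi\cup\pi^*$, and each has at most $N_\nu$ elements. Since $\sum_{\nu\ge1}p^\nu e^{-N_\nu}\to0$, events that fail with probability at most $e^{-N_\nu}$ hold simultaneously over all $(\nu,\pi^+)$ with high probability. Part (a) follows by conditioning on the errors and using $\Pr(\chi_k^2>6N)\le e^{-N}$ for $k\le N$.

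In the same way, apply Lemma 4 to $\psi_e$ and $\psi_s$, with $\mathcal X=\mathcal X_{\pi^+}$, $N=N_\nu$ and $3K$ in place of $K$. Denote the two maps by $\Phi_e,\Phi_s$, and put $\delta=12(N/n)^{1/5}\sqrt N$. By (C3), $\delta=o(\sqrt N)$ uniformly in $\nu$.

Use the coordinates $u=\sqrt n\,\Sigma^{1/2}(\beta-\beta^*)$, and let $\Lambda_e(u)=n\{R_n^e(\beta)-R_n^e(\beta^*)\}$. Define $\Lambda_s$ likewise. On $\mathcal X_{\pi^+}$, these convex functions have subgradients $\Phi_e(u)-P_{\pi^+}A$ and $\Phi_s(u)-P_{\pi^+}B$. Integration along a ray gives

$$
\big|2\Lambda_s(u)-\|u\|^2+2B'u\big|\le2\delta\|u\|,\qquad u\in\mathcal X_{\pi^+},\ \|u\|\le3K\sqrt N. \tag{A.1}
$$

The model $\pi$ corresponds to the affine space $-g_\pi+\mathcal X_\pi$. Let $\hat u$ be the point corresponding to $\hat\beta^e_\pi$, so that $Z(\pi)=2\Lambda_s(\hat u)$.

For (b), put $u_0=-g_\pi+P_\pi A$, which satisfies $\|u_0\|\le2K\sqrt N$. For $v\in\mathcal X_\pi$ with $\|v\|=2\delta$,

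$$
\{\Phi_e(u_0+v)-A\}'v\ge\|v\|^2-\delta\|v\|>0 .
$$

Thus $\Lambda_e(u_0+tv)>\Lambda_e(u_0+v)$ for all $t>1$, and so $\|\hat u-u_0\|\le2\delta$. Direct calculation gives $\|u_0\|^2-2B'u_0=Q(\pi)$. By (A.1) and (a), $|Z(\pi)-Q(\pi)|\le C_K\delta\sqrt N$, as required.

For (c), part (a) gives $Q(\pi)\ge(1-\frac14-\frac1{64})K^2N$. By (A.1) and (a), $2\Lambda_s\ge K^2N/2$ on the sphere of radius $K\sqrt N$ in $\mathcal X_{\pi^+}$. The same bound holds outside the sphere, because $\Lambda_s$ is convex and $\Lambda_s(0)=0$. Since $\|\hat u\|\ge\|g_\pi\|$, it applies to $Z(\pi)$. □

### A.2. Proof of Lemma 3

For $k=0$, take $\pi_0=\pi$. For $k\ge1$, fix a large integer $M$ and start from $\omega_0=\pi\cap\pi^*$. Given $\omega_i$, write $g_i=g_{\omega_i}$. Let $\mathcal N_i$ index the $\min(Mk,p)$ entries of $\Sigma^{1/2}g_i$ that are largest in absolute value, with ties broken by index. Set

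$$
\omega_{i+1}=\omega_i\cup(\pi\cap\mathcal N_i).
$$

The set $\mathcal N_i$ depends only on $\omega_i$ and $k$. As $\pi$ varies, the models $\omega_0,\dots,\omega_{M-1}$ therefore range over a family $\mathcal F_k$ of at most $M2^{q+M^2k}$ sets.

The increments $g_i-g_{i+1}$ are orthogonal, and their squared norms sum to at most $\|g_0\|^2$. Hence some $i<M$ has $\|g_i-g_{i+1}\|^2\le\|g_0\|^2/M$. Take $\pi_0=\omega_i$ and let $w=\Sigma^{1/2}g_i$.

The vector $\Sigma^{1/2}g_{i+1}$ vanishes on $\omega_{i+1}$, so $\|w_{\omega_{i+1}}\|^2\le\rho^*\|g_0\|^2/M$. The set $\pi\setminus\omega_{i+1}$ has at most $k$ elements, all outside $\mathcal N_i$. Hence $\|w_{\pi\setminus\omega_{i+1}}\|^2\le\|w\|^2/M\le\rho^*\|g_0\|^2/M$. Using (3.1) in the last step, we conclude that

$$
\|g_{\pi_0}-g_\pi\|^2=\|P_\pi g_i\|^2\le\frac{\|w_\pi\|^2}{\rho_*}\le\frac{2\rho^*}{M\rho_*}\|g_0\|^2\le\frac2M\Big(\frac{\rho^*}{\rho_*}\Big)^2\|g_\pi\|^2 .
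$$

It suffices to take $M\ge2(\rho^*/\rho_*)^2/\eta^2$. □
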